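# Two Tasks on One Complex-Valued Network: A CReLU Neuron Is Worth 4/3 Real Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**—A complex neuron with the CReLU activation contains two rectifiers. This suggests that a complex-valued neural network (CVNN) can perform two tasks with the neurons that a real-valued neural network (RVNN) spends on one. We determine the actual saving. Every layered RVNN with $M$ hidden neurons and bounded depth is computed exactly by a CVNN of the same depth with $3M/4+O(1)$ hidden neurons. The constant $3/4$ is optimal, even for networks with one output and against CVNNs of arbitrary depth and connectivity. It is also optimal, with many outputs, when neither network has skip connections. For generic networks of a specified shape, we further show that two tasks need twice as many complex neurons as one, up to lower-order terms.

## I. Introduction

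Channel state information (CSI) is complex-valued, which makes CVNNs natural candidates for wireless positioning. Yu, Liu, and Chen [1] train a CVNN with the CReLU activation of [2]. The real part of its output classifies the link as line-of-sight or not, and the imaginary part estimates the time of arrival. They argue that a CVNN thereby performs more tasks with fewer neurons. This is clear for the output neuron. In a hidden neuron, however, the incoming weights of one rectifier determine those of the other. The immediate bounds are that replacing $M$ real neurons takes between $M/2$ and $M$ complex neurons in the worst case. We ask where the true cost lies.

Several works study the expressive power of CVNNs. In [3], the activations that give universal approximation are characterized. In [4], modReLU networks are shown to match the approximation rates of ReLU networks up to logarithmic factors. The work in [5] bounds the width needed for universality when depth is unlimited. In [6] and [7], networks with phase-gated activations are separated from shallow RVNNs. None of these results determines the constant relating CReLU networks to ReLU networks.

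Other works compare the two families after training. In [8], wide CVNNs with common activations are shown to train like RVNNs. Experimental comparisons [9]–[11] must choose a real baseline of comparable size. The closest to our construction is [9], which alternates the widths $m/2$ and $m$ to equalize parameter counts. Equal counts do not imply that one network can compute the other. We know of no earlier improvement on either immediate bound for deep networks.

Our contributions are the following.

- We convert any layered RVNN into an equivalent CVNN by pairing the neurons of every second layer. This removes a quarter of the neurons.
- We prove a matching lower bound against all feedforward CVNNs. It holds for almost every choice of weights in a family of RVNNs whose layers all read the input.
- In the same family, with an odd number of wide layers, we show that the costs of different tasks add. The saving is already available for one task, and a second task earns no further discount.
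- We prove by a separate argument that $3/4$ is also optimal for networks without skip connections.

The lower bounds draw on gate elimination [12], dimension counting for generic matrices [13], and the study of ReLU networks through their bent hyperplanes [14].

Section II states the problem, Section III gives the conversion, and Section IV gives the lower bounds. Section V concludes, and the Appendix contains the longer proofs.

## II. System Model and Problem Formulation

### A. Real and Complex Networks

The input $x\in[-1,1]^d$ lists the real and imaginary parts of the normalized CSI. Write $t_+=\max(t,0)$. The CReLU activation is
$$\phi(z)=(\operatorname{Re}z)_++i(\operatorname{Im}z)_+ .$$

A *layered RVNN* with widths $m_1,\dots,m_L$ computes
$$h_\ell=(W_\ell h_{\ell-1}+V_\ell x+b_\ell)_+\in\mathbb R^{m_\ell},\qquad \ell=1,\dots,L,\tag{1}$$
with $h_0=0$. Its outputs are affine functions of $h_L$, and its size is $M=\sum_\ell m_\ell$. It is *plain* if $V_\ell=0$ for $\ell\ge2$. Nonzero $V_\ell$ occur in recurrent networks and unrolled iterative algorithms.

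A *CVNN* of size $n$ has neurons $\nu=1,\dots,n$ with outputs $\phi(U_\nu)$. Each $U_\nu$ is a complex-affine function of $x$ and of the outputs of all earlier neurons. Each network output is the real part of a complex-affine function of $x$ and of all neuron outputs. Both outputs of the network in [1] have this form. Layered and plain CVNNs are defined as in (1), with complex weights and the activation $\phi$.

Our CVNNs may read the real and imaginary parts of the CSI separately. The lower bounds therefore also hold for CVNNs that read only the complex CSI.

### B. Problem Formulation

Let $N(F)$ be the least size of a CVNN that equals the function $F$ on $[-1,1]^d$. Let $N_{\rm pl}(F)$ be the least size of a plain such CVNN. We want to determine
$$\rho(M,L)=\max_F \frac{N(F)}{M},\qquad \rho_{\rm pl}(M,L)=\max_{F\ \rm plain}\frac{N_{\rm pl}(F)}{M},$$
where $F$ ranges over layered RVNNs of size $M$ with at most $L$ hidden layers. We also ask whether computing two tasks together is cheaper than computing them separately.

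## III. Proposed Conversion of Real Networks into Complex Networks

### A. Paired and Unpaired Layers

A complex neuron can compute two arbitrary rectifiers of real signals, or one arbitrary rectifier of complex signals. We alternate these two uses.

**Theorem 1.** *Let $F$ be computed by a layered RVNN with widths $m_1,\dots,m_L$. Let $I\subseteq\{1,\dots,L\}$ contain no two consecutive integers. Then $F$ is computed by a layered CVNN whose layer $\ell$ has width $\lceil m_\ell/2\rceil$ for $\ell\in I$ and width $m_\ell$ otherwise. This CVNN is plain if the RVNN is plain. For a suitable $I$, its size is at most $(3M+L)/4$.*

*Proof.* A layer $\ell\notin I$ will output the real vector $h_\ell$. A layer $\ell\in I$ will output $h_\ell'+ih_\ell''$, where $h_\ell'$ and $h_\ell''$ are the two halves of $h_\ell$, padded with a zero if necessary. We proceed by induction on $\ell$.

If $\ell\in I$, all signals entering the layer are real. Let $p',p''$ be the two halves of the real pre-activation vector. Then $p'+ip''$ is a complex-affine function of those signals, and $\phi(p'+ip'')=h_\ell'+ih_\ell''$.

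If $\ell\notin I$, we use the identity
$$\alpha\operatorname{Re}z+\beta\operatorname{Im}z=\operatorname{Re}\big((\alpha-i\beta)z\big).$$
It shows that each real pre-activation $p$ is the real part of a complex-affine function $U$ of the entering signals. The domain is bounded, so $\phi(U-iB)=p_+$ for a large constant $B$. The same identity gives the outputs.

Choosing the odd layers and choosing the even layers give savings that add up to $\sum_\ell\lfloor m_\ell/2\rfloor\ge(M-L)/2$. The better choice saves at least $(M-L)/4$. ∎

### B. Implementation and Complexity

If $L\notin I$, the last layer is real, and one complex output neuron delivers two tasks. Otherwise two additional neurons suffice for this. A plain network with $1\notin I$ can read the complex CSI directly. In general, $d$ additional neurons separate its real and imaginary parts.

For even widths and alternating $I$, consecutive layers are joined by $m_\ell m_{\ell+1}/2$ complex weights. These contain exactly as many real parameters as the original weight matrix.

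The construction also applies channel by channel to convolutions and average pooling. For example, the network in [1] has 4 and 8 channels followed by 64 and 32 neurons. It can compute every two-output RVNN of the same type with sizes $(4,8,128,32)$.

## IV. Optimality Analysis

### A. Networks with One Output per Task

Fix integers $T,L\ge1$, and consider $T$ tasks $F=(F_1,\dots,F_T)$. Constants in $O(\cdot)$ depend only on $T$ and $L$.

**Assumption 1.** Each task is computed by its own bias-free layered RVNN, with $L$ *wide* layers of width $m$ followed by one layer of width $m'=\lceil m^{2/3}\rceil$. Each hidden neuron reads the preceding layer and one input coordinate of its own, the latter with weight 1. The output is the sum of the last layer.

**Assumption 2.** The weights between consecutive layers, over all tasks, are algebraically independent over $\mathbb Q$.

Assumption 2 holds with probability one if the weights have a joint density.

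**Theorem 2.** *Under Assumptions 1 and 2,*
$$N(F)\ \ge\ \frac m2\left(TL+\Big\lceil\frac{T(L-1)}2\Big\rceil\right)-O(m^{2/3}).\tag{2}$$

*Proof.* See Appendix B. ∎

The CVNN in Theorem 2 need not reproduce any hidden neuron of the RVNN. It may use any depth, any connections, and auxiliary neurons whose effects cancel.

**Corollary 1.** *Under Assumptions 1 and 2, each task satisfies*
$$N(F_t)=\frac m2\big(L+\lfloor L/2\rfloor\big)+O(m^{2/3}).$$
*If $L$ is odd, then $N(F)=\sum_tN(F_t)+O(m^{2/3})$.*

*Proof.* Apply Theorem 1 to each task, with $I$ the odd wide layers. The resulting size matches (2) when $T=1$ or $L$ is odd. ∎

For large odd $L$, one task thus costs about $\frac34Lm$ complex neurons, and two different tasks cost about $\frac32Lm$. By contrast, evaluating the *same* task on two inputs $x,x'$ costs at most $Lm+m'$, since we can feed $x+ix'$ through the real weights.

### B. Plain Networks

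**Theorem 3.** *There are matrices $W\in\mathbb R^{k\times m}$ with $k=m-o(m)$ such that $F(x)=(Wx_+)_+$ satisfies*
$$N_{\rm pl}(F)\ge\big(\tfrac32-o(1)\big)m .$$

*Proof.* See Appendix C. ∎

We can now answer the question of Section II.

**Corollary 2.** *As $M\to\infty$, we have $\rho(M,L)\to3/4$ for every fixed $L\ge3$, even if only networks with one output are admitted. Likewise, $\rho_{\rm pl}(M,L)\to3/4$ for every fixed $L\ge2$.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, use Theorem 2 with one task and two wide layers, and Theorem 3. Both examples have size $(2+o(1))m$. Other sizes are reached by adding $o(M)$ unused neurons. ∎

## V. Conclusion

In the worst case over layered networks, three CReLU neurons do the work of four ReLU neurons. The saving comes from alternating paired and unpaired layers. For the generic networks of Corollary 1, placing a second task in the imaginary part of the output adds nothing to it.

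These results concern exact representation and make no claim about training. Our lower-bound examples have input dimension proportional to $M$. We have not determined the optimal constant for much smaller input dimension, or for plain networks with a bounded number of outputs.

## Appendix

### A. Two Tools

*Localization.* A complex neuron has two *halves*, with pre-activations $\operatorname{Re}U_\nu$ and $\operatorname{Im}U_\nu$. In a *homogeneous network* there are no biases, and each half is either *live*, applying $t\mapsto t_+$, or *dead*, applying $t\mapsto t$ or $t\mapsto0$.

Suppose that a CVNN or a homogeneous network computes $F$ near $x^*$. By the chain rule, the one-sided directional derivative $v\mapsto F'(x^*;v)$ is computed by a homogeneous network with the same neurons and weights. A rectifier stays live exactly when its pre-activation vanishes at $x^*$. We call this *localizing at $x^*$*.

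The functions in Theorems 2 and 3 are positively homogeneous. After localizing at $0$, we may therefore assume that a homogeneous network computes them on the whole space.

*A dimension bound.* For a space $\mathcal X$ of vectors and an index set $B$, let $\mathcal X|_B$ be the projection of $\mathcal X$ onto the coordinates in $B$.

**Lemma 1.** *Let $W$ be a real matrix. Suppose that the entries of its block with rows $C$ and columns $B$ are algebraically independent over the field generated by its other entries. Let $\Theta,\Gamma$ be complex matrices with at most $P$ nonzero entries in total. Put*
$$Y=\Gamma+\Theta W,\qquad \mathcal A=\{\lambda\Theta:\ \lambda Y=0\}.$$
*Then*
$$\dim(\mathcal A|_C)\cdot\dim\big((\ker Y)|_B\big)\le P .$$

*Proof.* Extend the entries of the block to a transcendence basis of $\mathbb C$ over the stated field. The partial derivatives with respect to these entries extend to derivations $\partial_{kj}$ of $\mathbb C$ [15, Ch. VIII, §5]. For a complex matrix $\Delta$ supported on the block, put $\partial_\Delta=\sum\Delta_{kj}\partial_{kj}$. Then $\partial_\Delta W=\Delta$.

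The matrices $\Delta$ with $\partial_\Delta\Theta=0$ and $\partial_\Delta\Gamma=0$ form a subspace of codimension at most $P$. Take such a $\Delta$, and suppose that $Yq=0$ and $\lambda Y=0$. Differentiating $Yq=0$ gives $\Theta\Delta q+Y\partial_\Delta q=0$, so $\lambda\Theta\Delta q=0$.

Thus all functionals $\Delta\mapsto\alpha\Delta q$, with $\alpha\in\mathcal A$ and $q\in\ker Y$, vanish on this subspace. They span a space isomorphic to $\mathcal A|_C\otimes(\ker Y)|_B$, whose dimension is therefore at most $P$. ∎

### B. Proof of Theorem 2

Let $M=T(Lm+m')$, and let a homogeneous network of size $n$ compute $F$. We may assume $n\le M$. The network also computes $G=\sum_tF_t$, which we write as
$$u=x+Wu_+,\qquad G(x)=c\,u_+ .\tag{3}$$
Here $u$ lists the pre-activations of all real neurons, and $c$ is a row vector. The entry $W_{kj}$ is zero unless $k$ lies in a later layer than $j$.

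The map $x\mapsto u$ is a homeomorphism with inverse $x=u-Wu_+$. The inputs that give $u=\pm e_j$ are the *test points*
$$r_j^+=e_j-We_j,\qquad r_j^-=-e_j .$$

**Step 1: Making the network sparse at the test points.** Suppose we localize at $r_j^\pm$ and then set $x_j=0$. In (3), neuron $j$ becomes the identity or zero, and all other neurons remain rectifiers. The result again has the form (3), with the index $j$ deleted. For $r_j^-$, the remaining coefficients are unchanged. For $r_j^+$, they become
$$W_{kl}+W_{kj}W_{jl},\qquad c_l+c_jW_{jl}.$$

Put $K=\lceil4M/m'\rceil$. As long as some current test point gives a nonzero pre-activation to at least $K$ live halves, perform this operation at that point. Each operation makes at least $K$ live halves dead, so there are at most $2n/K\le m'/2$ operations.

Let $R$ be the set of remaining indices. From now on, $W$, $c$, $G$, the layers, and the test points refer to the reduced system. Every layer has lost at most $m'/2$ indices, and
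$$|R|=TLm+O(m^{2/3}).\tag{4}$$

The entries of $W$ between consecutive layers are still the original weights. All other entries are polynomials in original weights that have a deleted endpoint. Hence Lemma 1 applies to every block between consecutive layers.

There are fewer than $2MK$ pairs consisting of a live half and a test point at which its pre-activation is nonzero. Put $P=8MK=O(m^{4/3})$.

**Step 2: A normal form.** Let $n_2$, $n_1$, and $n_0$ count the neurons with two, one, and no live halves. We assign to each neuron $\nu$ a function $O_\nu$, so that its actual output is a complex-linear combination of the input coordinates and the $O_\mu$ with $\mu\le\nu$.

- With two live halves, let $O_\nu=\phi(U_\nu)$.
- With one live half, of pre-activation $p$, the output is either a multiple of $p_+$, or $U_\nu$ plus a multiple of $(-p)_+$. Replace $p$ by $-p$ in the second case, and let $O_\nu=p_+$.
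- With no live half, the output is $0$, $U_\nu$, $\operatorname{Re}U_\nu$, or $U_\nu-\operatorname{Re}U_\nu$. By induction, $\operatorname{Re}U_\nu$ is a linear function of $x$ plus a real combination of the functions $p_+$ of earlier live halves. Let $O_\nu$ be this combination.

List the pre-activations of the live halves, with these signs, as $p_1,p_2,\dots$. There are real row vectors $\ell_s$ such that
$$p_s=\ell_sx+\text{a real combination of the }(p_t)_+\text{ with }t<s.\tag{5}$$
For a neuron with two live halves, we can also write
$$U_\nu=a_\nu x+\sum_{\mu<\nu}b_{\nu\mu}O_\mu,\tag{6}$$
and we take its two vectors $\ell_s$ to be $\operatorname{Re}a_\nu$ and $\operatorname{Im}a_\nu$. Finally, $G$ is a linear function plus a real combination of the $(p_s)_+$.

**Step 3: The vectors $\ell_s$ span $\mathbb R^R$.** Suppose that $v\ne0$ and $\ell_sv=0$ for all $s$. By (5), every $p_s$ is invariant under translation along $v$. The derivative of $G$ along $v$ is therefore constant. It vanishes on the open set where $u<0$, so it vanishes everywhere.

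Choose $j$ with $v_j\neq0$ in the latest possible layer. Let $S$ consist of $j$ and all indices in later layers. On the open set where $u$ is positive on $S$ and negative elsewhere, the derivative equals
$$c_S(I-W_{SS})^{-1}v_S=v_j\,c_S(I+W_{SS}+W_{SS}^2+\cdots)e_j .$$
The factor multiplying $v_j$ is a polynomial in the original weights with nonnegative integer coefficients. It is a nonzero polynomial because no layer is empty. By Assumption 2 its value is nonzero, which is a contradiction.

In particular,
$$2n_2+n_1\ge|R|.\tag{7}$$

**Step 4: Measuring nonlinearity.** For a function $f$, define row vectors indexed by $R$:
$$\theta(f)_j=-f(r_j^-),\qquad \gamma(f)_j=f(r_j^+)+f(r_j^-),\qquad \kappa(f)=\gamma(f)+\theta(f)W .$$
These depend linearly on $f$. If $f(x)=ax$, then $\theta(f)=a$ and $\kappa(f)=0$. Define
$$\mathcal Q=\{q\in\mathbb C^R:\ \kappa(O_\nu)q=0\text{ for all }\nu\},$$
so that $\dim\mathcal Q\ge|R|-n$. We claim that
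$$\dim(\mathcal Q\cap\overline{\mathcal Q})=O(m^{2/3}).\tag{8}$$

Form $\Theta$ and $\Gamma$ from the rows $\theta(f)$ and $\gamma(f)$, where $f$ runs through all $p_s$ and $(p_s)_+$. By Step 1, they have at most $P$ nonzero entries. By (5), every linear function $\ell_sx$ is a combination of these functions, so $\ell_s\in\mathcal A$. Step 3 now gives $\mathcal A=\mathbb C^R$.

Every wide layer $B$ is followed by a layer with at least $m'/2$ indices. Lemma 1 therefore gives $\dim((\ker Y)|_B)\le2P/m'$. Summing over all layers,
$$\dim\ker Y\le 2TLP/m'+Tm'=O(m^{2/3}).$$

Since $W$ is real, any $q\in\mathcal Q\cap\overline{\mathcal Q}$ annihilates $\kappa(\operatorname{Re}O_\nu)$ and $\kappa(\operatorname{Im}O_\nu)$ for all $\nu$. It thus annihilates every $\kappa((p_s)_+)$ and, by (5), every $\kappa(p_s)$. So $q\in\ker Y$, which proves (8).

**Step 5: Two cases.** Form new matrices $\Theta,\Gamma$ in the same way, from the following functions:

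- $O_\nu$, for each neuron with at least one live half;
- $U_\nu$, for each neuron with two live halves.

Again there are at most $P$ nonzero entries. Let $Y$ and $\mathcal A$ now refer to these matrices. By (6), $\mathcal Q\subseteq\ker Y$.

There are $T(L-1)$ pairs $(B,C)$ of consecutive wide layers. For each pair, Lemma 1 gives
$$\dim(\mathcal Q|_B)\le\sqrt P\qquad\text{or}\qquad\dim(\mathcal A|_C)\le\sqrt P .$$
One of these alternatives holds for at least $\tau=\lceil T(L-1)/2\rceil$ pairs.

*Case 1: the first alternative holds for $\tau$ layers $B$.* The projection of $\mathcal Q+\overline{\mathcal Q}$ onto each of these layers has dimension at most $2\sqrt P$. Together with (8), this gives
$$2(|R|-n)\le\dim(\mathcal Q+\overline{\mathcal Q})+\dim(\mathcal Q\cap\overline{\mathcal Q})\le|R|-\tau m+O(m^{2/3}).$$

*Case 2: the second alternative holds for $\tau$ layers $C$.* Let $E$ be their union, so that $\dim(\mathcal A|_E)\le\tau\sqrt P$.

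Take a complex combination of the equations (6), with coefficients $\lambda_\nu$. By imposing at most $n_0$ linear conditions on $\lambda$, we remove all terms $O_\mu$ that come from neurons with no live half. The linear function $\sum\lambda_\nu a_\nu x$ is then a combination of the listed functions, so $\sum\lambda_\nu a_\nu\in\mathcal A$. Hence the restrictions of the $a_\nu$ to $E$ span a complex space of dimension at most $n_0+\tau\sqrt P$.

By Step 3, their real and imaginary parts span $\mathbb R^E$ together with $n_1$ further vectors. Therefore
$$2n_0+n_1\ge|E|-2\tau\sqrt P\ge\tau m-O(m^{2/3}),$$
and we add this inequality to (7).

In both cases, $2n\ge|R|+\tau m-O(m^{2/3})$. With (4), this is (2). ∎

### C. Proof of Theorem 3

**Step 1: The matrix.** Let $r=\lceil m^{2/3}\rceil$ and $k=m-4r-1$. As in the construction of cyclic polytopes [16], take a $k\times m$ matrix whose kernel consists of the vectors $(q(1),\dots,q(m))$, where $q$ is a real polynomial of degree at most $4r$. It has two properties.

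(a) Any $k$ columns are independent, because a nonzero $q$ has at most $4r$ roots.

(b) For each set $S$ with $|S|\le2r$, some kernel vector is zero on $S$ and positive elsewhere. Indeed, take $q(t)=\prod_{j\in S}(t-j)^2$.

Both properties survive small perturbations. For (b), this holds because the columns outside $S$ have rank $k$. We perturb to obtain a matrix $W$ with algebraically independent entries, and write $W_l$ for its rows.

**Step 2: Reduction to two hidden layers.** By (a) and (b), the image of $F$ contains an open subset of $\mathbb R^k$. Every layer of a plain CVNN for $F$ thus has at least $k/2$ neurons. This proves the theorem when there are three or more hidden layers.

With at most one hidden layer, the set where an output is not differentiable is a union of whole hyperplanes. However, $F_l$ is not differentiable on the part of $\{W_lx=0\}$ in the positive orthant, and it is differentiable at generic points of the rest of that hyperplane. So this case is impossible.

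There remain two hidden layers, of widths $n_1,n_2\ge k/2$. Fix $\varepsilon\in(0,1)$ and put $D=12/\varepsilon$. It suffices to prove, for large $m$, that
$$n_1\le(1-\varepsilon)m\quad\Longrightarrow\quad n_2\ge k-4D.\tag{9}$$
Assume $n_1\le(1-\varepsilon)m$. We may also assume $n_2\le m$. The nonzero pre-activations of live first-layer halves are linear forms in $x$, which we call *the forms*. There are fewer than $2m$ of them.

**Step 3: Small groups of coordinates with too few neurons.** Choose a set $S_-$ of at most $r$ coordinates that meets the support of every form having more than $r$ nonzero coefficients. Such a set exists, since $r$ random draws miss a given such support with probability at most $e^{-m^{1/3}}$.

Join two coordinates $j,j'\notin S_-$ if one first-layer neuron has forms proportional to $x_j$ and $x_{j'}$. Call the connected components *groups*. A first-layer neuron is *attached* to a group $g$ if it has a form proportional to some $x_j$ with $j\in g$.

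Each neuron is attached to at most one group, and a group $g$ has at least $|g|-1$ attached neurons. Hence at least $m-r-n_1\ge\varepsilon m/2$ groups have exactly $|g|-1$ attached neurons.

Define the weight of $g$ as $|g|$ plus the number of forms supported in $g$. The total weight is at most $3m$. So at least $\varepsilon m/4$ of the groups just found have weight at most $D$. Call these groups *good*.

For each form whose support meets several good groups, put an edge between two of those groups. There are at most $2m$ edges, so Turán's theorem gives an independent set of $\Omega_\varepsilon(m)$ good groups. From it, choose $g_1,\dots,g_s$, where $s=\lfloor8D\ln(2m)\rfloor+1$. Their union $S_0$ has at most $r$ elements. Every form supported in $S_0$ is supported in a single $g_a$.

**Step 4: Localization.** Let $S_+$ be the set of remaining coordinates, and let $W_+$ consist of the corresponding columns. By (b), the subspace
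$$Z=\{x:\ x_{S_0}=0,\ W_+x_{S_+}=0\}$$
has a nonempty open subset on which $x_{S_-}<0$ and $x_{S_+}>0$.

Suppose that a form vanishes on $Z$. Its coefficients on $S_-$ are zero, so it has at most $r$ nonzero coefficients. Its restriction to $S_+$ lies in the row space of $W_+$. By (a), nonzero vectors in that space have at least $|S_+|-k+1>r$ nonzero entries. The form is therefore supported in $S_0$.

Localize at a generic point of this open subset. Only forms supported in $S_0$ remain live. In the localized network, set $x_{S_-}=0$, and let $x_{S_+}$ be the image of $y\in\mathbb R^k$ under a right inverse of $W_+$. The outputs become
$$\Big(y_l+\sum_{a=1}^sw_{l,a}(x_{g_a})\Big)_+,\qquad w_{l,a}=\sum_{j\in g_a}W_{lj}(x_j)_+ .\tag{10}$$

Let $\mathcal V_a$ be the real space spanned by the functions $x_j$ and $|x_j|$ for $j\in g_a$, together with the absolute values of the forms supported in $g_a$. Then $\dim\mathcal V_a\le2D$. Each second-layer pre-activation is a linear function of $y$ plus $\sum_aU_a$, where $U_a\in\mathcal V_a+i\mathcal V_a$.

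Absolute values of pairwise nonproportional forms are independent modulo linear functions. Thus $U_a$ has a well-defined vector of coefficients of $|x_j|$, $j\in g_a$. Only the $|g_a|-1$ attached neurons contribute to this vector. Consequently, there is a nonzero $\lambda_a\in\mathbb C^{g_a}$ that annihilates it for every second-layer neuron.

**Step 5: Assigning a half to each output.** Fix $l$. Consider the live second-layer halves whose pre-activations have the form
$$t\Big(y_l+\sum_a\psi_a\Big),\qquad t\ne0,\quad\psi_a\in\mathcal V_a .$$
For each fixed $x_{S_0}$, the output (10) fails to be differentiable along a hyperplane in $y$. This hyperplane must be the zero set of a live pre-activation. So one of the halves just described satisfies $\sum_a(\psi_a-w_{l,a})=0$ at $x_{S_0}$.

For each $a$, choose a set of at most $2D$ points on which no nonzero member of $\mathcal V_a$ vanishes identically. Scale these $s$ sets by generic positive factors. By homogeneity, on their product each of the finitely many sums $\sum_a(\psi_a-w_{l,a})$ then vanishes only where all its terms vanish.

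Draw the $x_{g_a}$ independently and uniformly from these sets. A half with $\psi_a\ne w_{l,a}$ for $b$ indices $a$ satisfies the equation with probability at most $(1-\frac1{2D})^b$. There are at most $2m$ halves, and at every point one of them satisfies it. Hence some half has $b\le2D\ln(2m)<s/4$.

Assign this half to $l$. Different outputs receive different halves, since their coefficients of $y$ are not proportional.

**Step 6: Few neurons serve two outputs.** Suppose that the real and imaginary halves of one neuron are assigned to $l$ and $l'$. For more than $s/2$ indices $a$, this neuron has $U_a=t\,w_{l,a}+it'w_{l',a}$, with nonzero real $t,t'$. For these $a$, Step 4 gives $tA+it'A'=0$, where
$$A=\sum_{j\in g_a}\lambda_{a,j}W_{lj},\qquad A'=\sum_{j\in g_a}\lambda_{a,j}W_{l'j}.$$
It follows that
$$\operatorname{Re}\big(A\overline{A'}\big)=0.\tag{11}$$

This is a nontrivial polynomial relation in rows $l,l'$ of $W$, because the coefficient of $W_{lj}W_{l'j}$ is $|\lambda_{a,j}|^2$. Its coefficients lie in the field generated by the real and imaginary parts of $\lambda_a$, which has transcendence degree at most $2D$ over $\mathbb Q$.

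Fix $a$. The relations from different neurons involve disjoint rows, so each one lowers the transcendence degree of the entries of $W$ over this field by at least one. Since the entries are algebraically independent over $\mathbb Q$, at most $2D$ neurons satisfy (11).

Summing over $a$ shows that at most $2Ds/(s/2)=4D$ neurons serve two outputs. Hence $n_2\ge k-4D$, which proves (9). ∎
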